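# Adaptive directional sampling of rare events: a uniform central limit theorem at the minimal budget for convex and Hölder safe domains

Claude

*Autonomous unpublished manuscript*

**Abstract** The ADS-2 estimators of Munoz Zuniga, Garnier, Remy and de Rocquigny satisfy a central limit theorem with the variance of the optimal allocation among quadrants. That theorem concerns a fixed failure probability $P_f$, and its relative variance diverges as $P_f\to0$, even for a hyperplane. We study a two-step estimator using $n$ directions in the Gaussian space of fixed dimension $p\ge2$. For every measurable failure function it is unbiased, with variance $o(1/n)$.

For convex safe domains we then let $\ell=\log(1/P_f)$ tend to infinity, and find a sharp threshold $n_*=c_p(\ell/\log\ell)^{(p-1)/2}$, where $c_p$ is given by a covering density. With $(1+\eta)n_*$ directions, the suitably tuned estimator has vanishing relative error and satisfies a studentized central limit theorem, uniformly over these domains. With $(1-\eta)n_*$ directions, no sequential method is uniformly consistent. For $n\ge\ell^{(p-1)/2}$, the relative variance is at most of the minimax order $\ell^2n^{-1-4/(p-1)}$. Analogous results hold for non-convex domains whose radial function obeys a known Hölder or curvature bound.

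## 1 Introduction

In structural reliability, the uncertain inputs of a numerical model are usually mapped to a standard Gaussian vector $U\in\mathbb R^p$. One then has to estimate

$$P_f=\mathbb P(g(U)<0),$$

where $g$ is the failure function and $\{g\ge0\}$ is the safe domain. Munoz Zuniga, Garnier, Remy and de Rocquigny (2012) [15] treat this problem under four constraints:

- (C0) few evaluations of $g$ are affordable;
- (C1) $g$ need not be continuous or differentiable;
- (C2) $P_f$ is very small;
- (C3) the error must be controlled.

Their ADS-2 method draws $n$ directions and learns how to allocate them among the $2^p$ quadrants. Their main result ([15], Propositions 7 and 9) is that, for fixed $g$ and a suitable learning budget,

$$\sqrt n\,(\hat P_f^{ADS\text{-}2}-P_f)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\sigma_{opt1}^2),\qquad \sigma_{opt1}=2^{-p}\sum_i\sigma_i .\tag{1}$$

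Here $\sigma_i$ is the standard deviation of a directional draw in quadrant $i$. Taken together, (C0) and (C2) raise a question that (1) leaves open. How many directions are needed for a controlled estimate as $P_f\to0$, and what relative variance can be reached?

Work on adaptive allocation has extended (1) to sequential rules and finite samples; see Étoré and Jourdain (2010) [8], Carpentier, Munos and Antos (2015) [5] and Morikawa, Pervin and Kim (2026) [14]. On quadrants, the benchmark of these methods is still $\sigma_{opt1}^2/n$.

Other methods are designed for rare events. Importance sampling is efficient when the failure domain is a listed union of half-spaces (Owen, Maximov and Chertkov 2019 [16]), and it can exploit the local geometry at a design point (Wang, Katsevich and Tong 2026 [19]). The cost of finding all such failure regions is part of our problem. Subset simulation (Au and Beck 2001 [1]) and its directional version (Kanjilal and Bect 2026 [12]) search for them with Markov chains. Our lower bound applies to these methods as well.

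Numerical integration provides faster rates at a fixed scale. Variance $o(1/n)$ through fine stratification goes back to Haber (1966) [10]. The optimal randomized rates are due to Bakhvalov (1959) [2] for Hölder integrands, and to Katscher, Novak and Petras (1996) [13] for convex ones. Cornelissen, Apers and Gribling (2025) [7] treat volumes of convex bodies. Portier and Segers (2019) [17] and Chopin and Gerber [6] prove fast central limit theorems under Lindeberg-type conditions. These results do not give the dependence of the relative error on $P_f$.

We determine this dependence for convex safe domains and for two families of non-convex ones, in fixed dimension and with known class parameters. The main results are a Berry–Esseen bound explicit in $P_f$ (Proposition 3), minimax bounds jointly in $n$ and $P_f$ (Proposition 4), and the sharp budget (Proposition 5). To our knowledge they are new. For arbitrary measurable $g$, the same estimator is unbiased and reduces the limiting variance in (1) to zero (Proposition 2).

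Several ingredients are borrowed. The two-step structure comes from [15]. Chord and secant bounds are used by Gilks (1992) [9]. Sampling between an inner and an outer approximation appears in [7] and, for monotone failure functions, in Bousquet (2012) [4]. Defensive mixtures are due to Hesterberg (1995) [11], and lower bounds by random bumps to [2].

## 2 Preliminary: directional sampling, coverings and bracketing

Let $p\ge2$, $d=p-1$ and $0<P_f<1$. Integrals over the unit sphere $S\subset\mathbb R^p$ are taken against the uniform probability, and $\angle$ denotes the angle between two vectors. Write $U=RA$, with $R=|U|$ and $A$ uniform on $S$, and put

$$Q(t)=\mathbb P(R>t),\qquad \xi(a)=\mathbb P(g(Ra)<0),\qquad\text{so that}\quad P_f=\int\xi .$$

As in [15], one directional draw returns $\xi(a)$ exactly, and the cost is the number of directions. We define

$$r(a)=Q^{-1}(\xi(a))\in[0,\infty],\qquad b=Q^{-1}(P_f).$$

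If the safe domain is star-shaped about the origin, $r$ is its radial function. As $P_f\to0$, we have $b^2\sim2\log(1/P_f)$.

**Classes of failure functions.** We define $\mathcal G(s,L)$ in two cases.

- For $0<s\le1$ and $L>0$, we require $0<r<\infty$ and $|\log r(a)-\log r(a')|\le L\,\angle(a,a')^s$ for all $a,a'$.
- For $s=2$ and $L\ge1/2$, we put $\alpha=1/(2L)$. We require $r>0$ and the convexity on $\mathbb R^p$ of
$$\zeta(y)=|y|\,r(y/|y|)^{-\alpha},\qquad \zeta(0)=0 .$$

The class $\mathcal G(2,1/2)$ contains every $g$ with a convex safe domain and $P_f<1/2$, since $\zeta$ is then the gauge of that domain. This covers series systems with any number of linear limit states. A star-shaped domain with a positive $C^2$ radial function belongs to $\mathcal G(2,L)$ for large $L$, because $r^{-\alpha}\to1$ in $C^2$ as $\alpha\to0$. The classes with $s\le1$ allow re-entrant corners. All the classes are invariant under dilation of the safe domain, and none requires $g$ itself to be continuous.

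The event will be called rare when $P_f\le P_0$, where

$$P_0=Q(1)\quad(s\le1),\qquad P_0=\mathbb P\big(R^\alpha A_1>\sqrt2\,(p+\alpha)^{\alpha/2}\big)\quad(s=2).$$

In the convex case $P_0=\Phi(-\sqrt{2p+2})$, with $\Phi$ the standard normal distribution function. This exceeds $10^{-6}$ for $p\le10$.

**Coverings.** The covering radius of a finite subset of $S$ is the largest angle from a point of $S$ to that subset. Let $\theta_n$ be its minimum over sets of $n$ points. The theorem of Schneider (1981) [18] on best inscribed polytopes, applied to the ball, gives

$$\theta_n\sim\kappa\,n^{-1/d},\qquad \kappa^d=\vartheta_d\,|S|/|B^d| .\tag{2}$$

Here $|S|$ is the area of $S$, $|B^d|$ is the volume of the unit ball of $\mathbb R^d$, and $\vartheta_d$ is the least density of a covering of $\mathbb R^d$ by equal balls.

Fix $M$ points of $S$ with covering radius $\theta\le\pi/4$. Rotate them by a uniformly distributed rotation $O$, and call the resulting points $x_1,\dots,x_M$. All auxiliary choices below are made before the rotation and are carried along by it. Let $x(a)$ be a point $x_j$ nearest to $a$, and put $\omega=L\theta^s$.

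**Brackets for $s\le1$.** We set

$$\xi^\pm(a)=Q\big(e^{\mp\omega}\,r(x(a))\big).$$

**Brackets for $s=2$.** Triangulate the facets of the convex hull of the $x_j$, using only these points as vertices. Each facet is at distance at least $\cos\theta$ from the origin, so all its points make an angle at most $\theta$ with its normal. Using a simplex met by the ray through $y\ne0$, we can therefore write measurably

$$y=\sum_j\lambda_j(y)x_j,\qquad\lambda_j(y)\ge0,\qquad |y|\le\sum_j\lambda_j(y)\le\frac{|y|}{\cos\theta}.\tag{3}$$

At most $p$ coefficients are nonzero, and $\angle(x_j,y)\le2\theta$ whenever $\lambda_j(y)>0$.

For $a\in S$, put $\tilde x=x(a)/\langle x(a),a\rangle$ and $a^*=2\tilde x-a$. With $F(t)=Q(t^{-1/\alpha})$, we have $\xi=F\circ\zeta$ on $S$. We set

$$\zeta^+(y)=\sum_j\lambda_j(y)\zeta(x_j),\qquad \zeta^-(a)=\big[2\zeta(\tilde x)-\zeta^+(a^*)\big]_+,\qquad \xi^\pm(a)=F(\zeta^\pm(a)).$$

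In both cases, $\xi^\pm$ depend on $g$ only through $\xi(x_1),\dots,\xi(x_M)$. They are defined for every measurable $g$, with the conventions $0\cdot\infty=0$ and $\infty-\infty=\infty$. Write $P^\pm=\int\xi^\pm$. The following result is proved in section 7.1.

**Proposition 1** *Let $g\in\mathcal G(s,L)$ with $P_f\le P_0$, let $\theta\le\pi/4$, and put $v=Lb^2\theta^s$. Then:*

*(a) $\xi^-\le\xi\le\xi^+$;*

*(b) $\mathbb E P^+\le e^vP_f$;*

*(c) if $v\le1/100$, then $P^+-P^-\le C_p\,vP_f$ for every rotation, where $C_p$ depends only on $p$.*

## 3 The ADB-2 method

### 3.1 General principle of the ADB-2 method

We call the method two-step adaptive directional bracketing (ADB-2). The budget is split as $n=M+N$, with $N\ge2$. The learning step evaluates $\xi$ at $x_1,\dots,x_M$ and builds the brackets. The estimation step draws $N$ further directions, preferably where the brackets are far apart. The method uses $(s,L)$ but no information about $P_f$.

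### 3.2 The ADB-2 estimator: definition and properties

After the learning step, define

$$W=|\xi^+-\xi^-|+\min(\omega,\tfrac12)\,\xi^+,\qquad Z=\int W,\qquad\delta=\min(Z,P^-),$$

$$f=\frac23+\frac{W}{3Z},\qquad V=\frac{\xi-\xi^-+\delta}{f}.$$

Draw independent directions $A^1,\dots,A^N$ with density $f$, and independent variables $T_1,\dots,T_N$ uniform on $[0,1)$. The estimator and its estimated variance are

$$\hat P_f=P^--\delta+\bar Y,\qquad \hat\sigma^2=\frac1{N^2}\sum_{k=1}^N(Y_k-\bar Y)^2,\qquad Y_k=3Z\Big\lfloor\frac{V(A^k)}{3Z}+T_k\Big\rfloor,\tag{4}$$

where $\bar Y$ is the mean of the $Y_k$. If $Z=0$, we take $f=1$ and $Y_k=V(A^k)$.

When the brackets are valid, the random rounding in (4) makes the conditional law binomial, and the shift $\delta$ keeps that law from degenerating. The variance bounds below also hold without rounding.

We say that ADB-2 is run *with proportion* $\gamma_1\in(0,1)$ when $M=\lfloor\gamma_1n\rfloor$ and $\theta=\theta_M$. The first result needs no regularity and is proved in section 7.2.

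**Proposition 2** *For every measurable $g$ and every choice of $(s,L)$, the estimator $\hat P_f$ is unbiased. If $g$ is fixed and ADB-2 is run with a fixed proportion, then $n\operatorname{Var}(\hat P_f)\to0$.*

The next result is non-asymptotic and is proved in section 7.3. We write

$$\Psi(v)=(e^{v/2}-1)^2,$$

and give a studentized ratio the value $0$ when its denominator vanishes.

**Proposition 3** *Let $g\in\mathcal G(s,L)$ with $P_f\le P_0$, let $\theta\le\pi/4$, and put $v=Lb^2\theta^s$.*

*(a) With $C_p$ depending only on $p$,*
$$\frac{\operatorname{Var}(\hat P_f)}{P_f^2}\le\frac{\min\{5e^v,\ C_p\Psi(v)\}}{N}.$$

*(b) With an absolute constant $C$,*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\frac{\hat P_f-P_f}{\hat\sigma}\le x\Big)-\Phi(x)\Big|\le C\sqrt{\frac{e^v}{N}}.\tag{5}$$

*(c) We have $Z>0$. Given the learning step, $N\bar Y/(3Z)$ is binomial with parameters $(N,q)$, where $P_f=P^--\delta+3Zq$.*

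By (c), any exact binomial confidence interval for $q$ gives an interval for $P_f$ with the same guaranteed coverage.

## 4 Optimality of the ADB-2 method

A *method* chooses at most $n$ directions one after another, possibly at random, and observes the restriction of $g$ to each chosen ray. Every algorithm that evaluates $g$ at $n$ points is of this kind.

Uniformity in $P_f$ requires some restriction on $g$. Let $g=-1$ on the cone over a spherical cap with a uniformly random centre and measure $P$ or $2P$, and let $g=1$ elsewhere. With probability at least $1-2nP$, a method misses the larger cap and returns the same value in both cases. Over all measurable $g$, the budget must therefore be at least of order $1/P$.

For the classes of section 2, define the minimax relative risk

$$\mathcal R_n(P)=\inf_{\tilde P}\ \sup_{g\in\mathcal G(s,L),\ P\le P_f\le2P}\mathbb E\big(\tilde P/P_f-1\big)^2 .$$

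The infimum runs over all methods, which may be biased and may depend on $s$, $L$ and $P$. The following result is proved in section 7.4.

**Proposition 4** *Fix $p$, $(s,L)$ and $\eta\in(0,1)$, and put $v_n=L\,Q^{-1}(P)^2\,\theta_n^s$. There are positive constants $c,C,n_0,P_1$ such that, for all $n\ge n_0$ and $P\le P_1$,*

$$c\min\Big\{1,\frac{\Psi((1-\eta)v_n)}n\Big\}\le\mathcal R_n(P)\le C\min\Big\{1,\frac{\Psi((1+\eta)v_n)}n\Big\}.\tag{6}$$

*The lower bound uses only star-shaped safe domains, which are convex when $(s,L)=(2,1/2)$.*

The transition in (6) occurs where $v_n\sim\log n$. Put

$$\ell=\log(1/P),\qquad n_*(P)=\kappa^d\Big(\frac{2sL\,\ell}{d\,\log\ell}\Big)^{d/s}.$$

The consequences of (6) are proved in section 7.5.

**Proposition 5** *Fix $p$, $(s,L)$ and $\eta\in(0,1)$, and let $P\to0$.*

*(a) Let $n\ge(1+\eta)n_*(P)$, and run ADB-2 with a fixed proportion $\gamma_1>1/(1+\eta)$. Then its relative variance and the left side of (5) tend to zero, uniformly over $g\in\mathcal G(s,L)$ with $P\le P_f\le P_0$.*

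*(b) If $n\le(1-\eta)n_*(P)$, no method satisfies $\tilde P/P_f\to1$ in probability uniformly over $g\in\mathcal G(s,L)$ with $P\le P_f\le2P$.*

*(c) Uniformly in $n\ge\ell^{d/s}$, we have $\mathcal R_n(P)\asymp\ell^2n^{-1-2s/d}$. ADB-2 attains this order with any fixed proportion.*

*For $(s,L)=(2,1/2)$, all three statements remain true when $g$ is restricted to convex safe domains.*

For example, for convex safe domains,

$$n_*=\pi\sqrt{\frac{2\ell}{\log\ell}}\quad(p=2),\qquad n_*=\frac{8\pi}{\sqrt{27}}\,\frac{\ell}{\log\ell}\quad(p=3).$$

## 5 Comparison with ADS-2 on an academic example

The test cases of [15] are hyperplanes. For these, the limiting variance in (1) has the following lower bound, proved in section 7.6.

**Proposition 6** *Suppose that the failure domain is a half-space, and let $\ell=\log(1/P_f)$. There is $c>0$, depending only on $p$, such that $\sigma_{opt1}^2\ge c\,\ell^{d/2}P_f^2$ for all sufficiently small $P_f$.*

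The optimal allocation among quadrants thus has vanishing relative variance only if $n/\ell^{d/2}\to\infty$. For ADB-2, a budget of order $(\ell/\log\ell)^{d/2}$ suffices. Moreover, for small $P_f$ and every $n\ge\ell^{d/2}$, Propositions 5 and 6 give

$$\frac{\operatorname{Var}(\hat P_f)}{\sigma_{opt1}^2/n}\le C\,\ell^{-d/2}\Big(\frac{\ell^{d/2}}n\Big)^{4/d}.$$

The first factor is a gain due to the rarity of the event. The second is a further gain as the budget grows.

## 6 Discussion and conclusion

For convex safe domains, and more generally on $\mathcal G(s,L)$, the pointwise theorem (1) can be replaced by a central limit theorem that is uniform in the failure probability. Up to a factor $1+\eta$ in the budget, it holds as soon as uniformly consistent estimation is possible. Two steps suffice: fully sequential methods have the same threshold, including its constant.

The threshold has a geometric meaning in the convex case. A half-space of probability comparable to $P_f$ cuts the sphere of radius $b$ in a cap of angular radius about $\sqrt{2d\log b}/b$. The directions must meet almost every such cap, and $n_*$ is the corresponding covering number.

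The results have limits. The optimality statements are for fixed $p$, and the cost of a covering grows exponentially with $p$. We count directions only, leaving out root finding and the integration of the brackets. The parameters $(s,L)$ must be supplied. Outside $\mathcal G(s,L)$ we prove only Proposition 2, and claim no studentized limit theorem. No numerical experiments are reported.

## 7 Proofs

### 7.1 Proof of proposition 1

**Two radial inequalities.** A change of variable in the chi density shows that $Q(t)$ is a constant multiple of

$$e^{-t^2/2}\int_0^\infty(t^2+2w)^{(p-2)/2}e^{-w}\,dw .\tag{7}$$

The integral is nondecreasing in $t$, and its product with $t^{2-p}$ is nonincreasing. Hence, for $0<t\le t'$,

$$(t/t')^{p-2}e^{(t'^2-t^2)/2}\le\frac{Q(t)}{Q(t')}\le e^{(t'^2-t^2)/2}.\tag{8}$$

The set $E=\{y:|y|>r(y/|y|)\}$ has Gaussian measure $P_f$, and $\int Q(r/\lambda)=\mathbb P(\lambda U\in E)$. For $\lambda\ge1$, the likelihood ratio of $\lambda U$ to $U$ is nondecreasing in $|y|$. By the Neyman–Pearson lemma, $\mathbb P(\lambda U\in E)\le\mathbb P(\lambda R>b)=Q(b/\lambda)$. With (8), this gives

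$$\int Q(r/\lambda)\le P_f\exp\big(b^2(1-\lambda^{-2})/2\big),\qquad\lambda\ge1.\tag{9}$$

For $0<\lambda\le1$ both steps are reversed, and so is (9).

**The case $s\le1$.** Part (a) is the Hölder condition.

For (b), write $P^+=\sum_jw_jQ(e^{-\omega}r(x_j))$, where $w_j$ is the measure of $\{a:x(a)=x_j\}$. These weights do not depend on $O$ and sum to one. Each $x_j$ is uniform on $S$, so (9) with $\lambda=e^\omega$ gives $\mathbb EP^+\le P_fe^{b^2\omega}=P_fe^v$.

For (c), we have $b\ge1$ and hence $\omega\le v\le1/100$. Also $Q(e^{2\omega}r)\le\xi^-\le\xi^+\le Q(e^{-2\omega}r)$. Inequality (9) and its reverse give $P^+\le e^{2v}P_f$ and $P^-\ge e^{-3v}P_f$, which proves (c).

**The case $s=2$, part (a).** The function $\zeta$ is convex and positively homogeneous, so $\zeta\le\zeta^+$. Since $\tilde x=(a+a^*)/2$, we also have $2\zeta(\tilde x)\le\zeta(a)+\zeta^+(a^*)$. Therefore $\zeta^-(a)\le\zeta(a)$. As $F$ is increasing, (a) follows.

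**Convexity of $F\circ\zeta$.** With $z=t^{-1/\alpha}$, the derivative $F'(t)$ is proportional to $z^{p+\alpha}e^{-z^2/2}$. Thus $F$ is convex on $[0,t_0]$, where $t_0=(p+\alpha)^{-\alpha/2}$.

Let $\zeta$ attain its maximum $\bar\zeta$ over $S$ at $u$. A subgradient at $u$ has norm at most $\bar\zeta$ and scalar product $\bar\zeta$ with $u$, so it equals $\bar\zeta u$. It follows that $\zeta(a)\ge\bar\zeta\langle a,u\rangle$ for all $a$, and hence

$$P_f\ge\mathbb P(R^\alpha A_1>1/\bar\zeta).$$

The assumption $P_f\le P_0$ now gives $\sqrt2\,\bar\zeta\le t_0$. Consequently $\zeta\le t_0$ on the ball $\{|y|\le\sqrt2\}$, and $F\circ\zeta$ is convex there.

Applying (9) with $\lambda=c^{2L}$, and using $1-x^{2L}\le2L(1-x)$ on $[0,1]$, we also obtain

$$\int F(c\,\zeta)\le P_f\exp\big(Lb^2(1-c^{-2})\big),\qquad c\ge1.\tag{10}$$

**The case $s=2$, part (b).** Take $c=1/\cos\theta\le\sqrt2$, and let $\bar\lambda_j=\lambda_j/\sum_i\lambda_i$. By (3) and Jensen's inequality,

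$$\xi^+(a)\le\sum_j\bar\lambda_j(a)F(c\,\zeta(x_j)).$$

The weights $\int\bar\lambda_j$ do not depend on $O$ and sum to one. Each $x_j$ is uniform, so (10) gives $\mathbb EP^+\le P_f\exp(Lb^2\sin^2\theta)\le e^vP_f$.

**The case $s=2$, part (c).** The assumption $P_f\le P_0$ implies $b^2\ge p+\alpha\ge2$. Since $L\ge1/2$ and $v\le1/100$, we get $\theta\le1/10$. Put $t=\tan4\theta$, so that $4t^2\le72\theta^2<1$.

Fix $a\in S$. The function $h(z)=F(\zeta(a+z))$ is convex on the disc $B=\{z\perp a:|z|\le2t\}$. Let $D(a)$ be its average over $B$ minus $h(0)=\xi(a)$. Take a subgradient $w$ of $h$ at $0$, and put

$$k(z)=h(z)-\xi(a)-\langle w,z\rangle .$$

The function $k$ is convex and nonnegative, and its average over $B$ is $D(a)$. If $|z|\le t$, then $k(z)$ is at most the average of $k$ over the disc of centre $z$ and radius $t$, which is contained in $B$. Hence

$$0\le k(z)\le2^dD(a),\qquad|z|\le t.\tag{11}$$

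Write $\tilde x=a+z_0$ and $a^*=a+2z_0$, where $z_0\perp a$ and $|z_0|\le\tan\theta$. Then $\angle(a^*,a)\le2\theta$.

Let $y$ be $a$ or $a^*$. Every $x_j$ with $\lambda_j(y)>0$ is within angle $4\theta$ of $a$, so $x_j/\langle x_j,a\rangle=a+z_j$ with $z_j\perp a$ and $|z_j|\le t$. The weights $\mu_j=\lambda_j(y)\langle x_j,a\rangle$ are nonnegative and satisfy

$$\sum_j\mu_j=1,\qquad\sum_j\mu_jz_j=y-a,\qquad\zeta^+(y)=\sum_j\mu_j\zeta(a+z_j).$$

Jensen's inequality and (11) give

$$F(\zeta^+(y))\le\sum_j\mu_jh(z_j)\le\xi(a)+\langle w,y-a\rangle+2^dD(a).\tag{12}$$

With $y=a$, this reads $\xi^+(a)\le\xi(a)+2^dD(a)$.

Next, $\zeta^-(a)$ and $\zeta^+(a^*)$ lie in $[0,t_0]$, and their mean is at least $\zeta(\tilde x)$. Therefore

$$\xi^-(a)+F(\zeta^+(a^*))\ge2h(z_0)\ge2\xi(a)+2\langle w,z_0\rangle .$$

Using (12) with $y=a^*$, we get $\xi^-(a)\ge\xi(a)-2^dD(a)$. Thus $\xi^+-\xi^-\le2^pD$.

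Finally, let $a$ be uniform on $S$ and $z$ uniform on $B$. Given $|z|$, the direction of $a+z$ is uniform, and $1-|a+z|^{-2}\le72\theta^2$. By (10),

$$P^+-P^-\le2^p\int D\le2^p(e^{72v}-1)P_f ,$$

which proves (c). ∎

### 7.2 Proof of proposition 2

For every real $x$, the variable $\lfloor x+T_k\rfloor$ has mean $x$ and variance at most $1/4$. The function $f$ is a probability density bounded below by $2/3$. Hence $\mathbb E(Y_k\mid O)=P_f-P^-+\delta$, and $\mathbb E(\hat P_f\mid O)=P_f$. Since $\delta\le Z$,

$$N\operatorname{Var}(\hat P_f)=\mathbb E\operatorname{Var}(Y_1\mid O)\le3\,\mathbb E\|\xi-\xi^-\|_2^2+6\,\mathbb EZ^2 .$$

Moreover $Z\le\|\xi^+-\xi\|_2+\|\xi-\xi^-\|_2+\omega$. It is therefore enough to prove that $\mathbb E\|\xi^\pm-\xi\|_2^2\to0$ as $\theta\to0$.

Let $\varepsilon>0$. By Lusin's theorem, there is a compact set $\Gamma\subset S$ of measure at least $1-\varepsilon$ on which both $\xi$ and $\mathbf 1_{\{\xi=1\}}$ are continuous.

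Fix $a_0\in S$ and put $a=Oa_0$. The values $\xi^\pm(a)$ involve at most $2p+1$ points $x_j$, whose indices depend only on $a_0$. Each of these points is uniform on $S$ and lies within angle $4\theta$ of $a$. With probability at least $1-(2p+2)\varepsilon$, they all belong to $\Gamma$, together with $a$.

On this event, $\xi^\pm(a)-\xi(a)\to0$ uniformly, for the following reasons.

- For $s\le1$, $\xi$ is uniformly continuous on $\Gamma$, and $Q(e^{\pm\omega}t)\to Q(t)$ uniformly on $[0,\infty]$.
- For $s=2$, the sets $\Gamma\cap\{\xi=1\}$ and $\Gamma\cap\{\xi<1\}$ are compact and disjoint, so for small $\theta$ all the points lie in the same one. In the first set, $\xi^\pm(a)=1=\xi(a)$. On the second, $\zeta$ is bounded and uniformly continuous, and (3) gives $\zeta^\pm(a)=\zeta(a)+o(1)$ uniformly.

Integrating over $a_0$ gives $\limsup\mathbb E\|\xi^\pm-\xi\|_2^2\le(2p+2)\varepsilon$, and $\varepsilon$ is arbitrary. ∎

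### 7.3 Proof of proposition 3

By Proposition 1(a), $Z\ge\min(\omega,\frac12)P_f>0$ and

$$0\le\xi-\xi^-+\delta\le W+Z\le3Zf .$$

Thus $0\le V\le3Z$. Given $O$, the variables $Y_k/(3Z)$ are therefore independent Bernoulli variables with parameter $q=\mu/(3Z)$, where $\mu=P_f-P^-+\delta$. This proves (c).

Since $0\le P_f-P^-\le Z$ and $\delta=\min(Z,P^-)$, we have

$$\min(Z,P_f)\le\mu\le\min(2Z,P_f).\tag{13}$$

It follows that

$$N\operatorname{Var}(\hat P_f\mid O)\le3Z\mu\le\min(3ZP_f,\,6Z^2).$$

By Proposition 1(b), $\mathbb EZ\le\frac32\mathbb EP^+\le\frac32e^vP_f$. Since $\mathbb E(\hat P_f\mid O)=P_f$, this gives the bound $5e^v/N$ in (a).

For $v>1/100$, the ratio $e^v/\Psi(v)$ is bounded, so the second bound in (a) follows from the first. For $v\le1/100$, Proposition 1(c) and $\omega\le v$ give $Z\le C_p'\,vP_f$. The second bound then follows from $v^2\le4\Psi(v)$.

For (b) we use the theorem of Bentkus and Götze (1996) [3]. For $N$ independent copies of a centred variable $X$ with variance $\sigma^2>0$, the distribution function of Student's statistic differs from $\Phi$ by at most $C_0\,\mathbb E|X|^3/(\sigma^3\sqrt N)$, where $C_0$ is absolute.

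We apply it given $O$. By (13), $\frac13\min(1,P_f/Z)\le q\le\frac23$. The moment ratio of the centred Bernoulli variable is therefore at most

$$(q(1-q))^{-1/2}\le3\,(1+Z/P_f)^{1/2}.$$

By Jensen's inequality, its expectation is at most $3(1+\frac32e^v)^{1/2}\le5e^{v/2}$. This proves (5). ∎

### 7.4 Proof of proposition 4

**Upper bound.** By (2), we can choose $\gamma_1<1$ so that $\theta_M^s\le(1+\eta)\theta_n^s$ and $\theta_M\le\pi/4$ for large $n$. If $P\le P_f\le2P\le P_0$, then $Q^{-1}(P_f)\le Q^{-1}(P)$. Proposition 3(a) then bounds the risk by $C\Psi((1+\eta)v_n)/n$. The estimator $0$ has risk $1$.

**Lower bound.** In the rest of the proof $b=Q^{-1}(P)$. Choose $\tau\in(0,1/2)$ such that

$$(1-\tau)(1-\tau^s)(1-2\tau)^s\ge1-\eta .$$

Constants may depend on $p,s,L,\tau$. We take $n$ and $b$ larger than such constants, with no relation between the two.

*(1) A family of domains.* Let $u_1,\dots,u_K$ be a maximal $\tau\theta_n$-separated subset of $S$. Comparing areas and using (2) gives $K\le C_1n$. It also shows that each $u_i$ has at most $C_2$ other centres within angle $2\theta_n$.

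Let $0<\varphi\le\varphi_1:=(1-2\tau)\theta_n$. Define $\chi(\psi)=0$ for $\psi\ge\varphi$. For $0\le\psi<\varphi$, put

$$\chi(\psi)=L(\varphi^s-\psi^s)\quad(s\le1),\qquad\chi(\psi)=2L\log\frac{\cos\psi}{\cos\varphi}\quad(s=2).$$

In both cases $\chi(\psi)\ge L(\varphi^s-\psi^s)$. For $\epsilon\in\{0,1\}^K$, set

$$r_\epsilon(a)=b\exp\Big(-\max_i\epsilon_i\,\chi(\angle(a,u_i))\Big),\qquad g_\epsilon(y)=1-\frac{|y|}{r_\epsilon(y/|y|)},\qquad g_\epsilon(0)=1.$$

For $s\le1$, $\log r_\epsilon$ satisfies the Hölder condition. For $s=2$,

$$\zeta(y)=b^{-\alpha}\max\Big\{|y|,\ \max_{i:\epsilon_i=1}\frac{\langle y,u_i\rangle}{\cos\varphi}\Big\}$$

is convex. So $g_\epsilon\in\mathcal G(s,L)$ in both cases, and the safe domain is convex when $(s,L)=(2,1/2)$.

Let $P_\epsilon$ be the failure probability of $g_\epsilon$, and let $J=\sum_i\epsilon_i$. The probability added by a single bump is

$$m(\varphi)=\int\big[Q(be^{-\chi(\angle(a,u_1))})-P\big]\,da ,$$

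and we have $P\le P_\epsilon\le P+mJ$.

*(2) The mass of a bump.* Take $\varphi=\varphi_1$. On the cap of angle $\tau\varphi_1$ about $u_1$, we have $\chi\ge\chi_0:=L(1-\tau^s)\varphi_1^s$. By (8), for large $n$ and $b$,

$$\frac{Q(be^{-\chi_0})}P\ge\exp\Big(\frac{b^2}2(1-e^{-2\chi_0})-(p-2)\chi_0\Big)\ge e^{(1-\tau)b^2\chi_0}\ge e^w,$$

where $w=(1-\eta)v_n$. This cap has measure at least $c_1/n$, so $m(\varphi_1)/P\ge c_1(e^w-1)/n$.

The function $m$ is continuous and tends to $0$ with $\varphi$. We can therefore choose $\varphi\le\varphi_1$ such that

$$y:=\frac{m(\varphi)}P=\min\Big\{y_0,\ \frac{c_1(e^w-1)}n\Big\},\tag{14}$$

where the constant $y_0\in(0,1]$ is fixed in step (5).

Let the $\epsilon_i$ be independent Bernoulli variables with parameter

$$\nu=\min\{\nu_0,\ 1/(2Ky)\},$$

where the constant $\nu_0\in(0,1/2]$ is fixed in step (4).

*(3) Many bumps are unobserved.* Consider any method. Whenever it chooses a direction $a$, reveal every $\epsilon_i$ with $\angle(a,u_i)\le\varphi$. These coordinates determine $g_\epsilon$ on the ray.

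Let $\mathcal F$ be generated by the internal randomness of the method and by everything revealed. Let $H$ be the set of unrevealed indices. Each choice of direction depends only on the internal randomness and on coordinates already revealed. Given $\mathcal F$, the variables $(\epsilon_i)_{i\in H}$ are therefore still independent Bernoulli variables with parameter $\nu$.

Every point of $S$ is within angle $\tau\theta_n$ of some $u_i$. The chosen directions together with $(u_i)_{i\in H}$ thus have covering radius at most $\varphi+\tau\theta_n$, so

$$\theta_{n+|H|}\le(1-\tau)\theta_n .$$

Choose $c_2>0$ with $(1+c_2)^{-1/d}>1-\tau$. By (2) and the monotonicity of $\theta_n$, we have $|H|\ge c_2n$ for large $n$, whatever the outcome.

*(4) The posterior variance.* Let $\Delta_i\ge0$ be the increase of $P_\epsilon$ when $\epsilon_i$ is changed from $0$ to $1$. Let $E_i$ be the event that $\epsilon_j=0$ for all other centres $u_j$ within angle $2\varphi$ of $u_i$. Then $\Delta_i=m$ on $E_i$, and $\mathbb P(E_i^c)\le C_2\nu$.

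Given $\mathcal F$, the variables $(\epsilon_i-\nu)/\sqrt{\nu(1-\nu)}$, $i\in H$, are centred and orthonormal. Bessel's inequality and $x^2\ge2x-1$ give

$$\operatorname{Var}(P_\epsilon\mid\mathcal F)\ge\nu(1-\nu)\sum_{i\in H}\mathbb E(\Delta_i\mid\mathcal F)^2\ge\frac{\nu m^2}2\sum_{i\in H}\big(1-2\,\mathbb P(E_i^c\mid\mathcal F)\big).$$

Take $\nu_0=\min\{1/2,\ c_2/(4C_1C_2)\}$. The output $\tilde P$ of the method is $\mathcal F$-measurable, so

$$\mathbb E(\tilde P-P_\epsilon)^2\ge\frac{\nu m^2}2\,(c_2n-2C_1C_2\nu n)\ge\frac{c_2}4\,n\nu m^2.\tag{15}$$

*(5) Return to the class.* Projecting $\tilde P$ onto $[P,2P]$ does not increase its maximal relative risk $\mathcal R$, so we may assume $\tilde P\in[P,2P]$. If $J\le1/y$, then $P\le P_\epsilon\le2P$. If $J>1/y$, then $|\tilde P-P_\epsilon|\le mJ$. Hence

$$\mathbb E(\tilde P-P_\epsilon)^2\le4P^2\mathcal R+m^2\,\mathbb E\big(J^2\mathbf 1_{J>1/y}\big).\tag{16}$$

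The binomial variable $J$ has mean $\lambda=K\nu\le1/(2y)$, and $\mathbb E(J-\lambda)^4\le\lambda+3\lambda^2$. On $\{J>1/y\}$ we have $J^2\le y^2J^4\le16y^2(J-\lambda)^4$. Since $y\le y_0\le1$,

$$\mathbb E\big(J^2\mathbf 1_{J>1/y}\big)\le16y^2\lambda(1+3\lambda)\le40y\lambda\le40\,C_1y_0\,n\nu .$$

Take $y_0=\min\{1,\ c_2/(320C_1)\}$. Then (15) and (16) give

$$\mathcal R\ge\frac{c_2}{32}\,n\nu y^2\ge c_3\min\{ny^2,\ y\}.$$

By (14), this is at least

$$c_4\min\Big\{1,\ \frac{(e^w-1)^2}n,\ \frac{e^w-1}n\Big\}.$$

Both $(e^w-1)^2$ and $e^w-1$ are at least $\Psi(w)$, which proves the lower bound in (6). ∎

### 7.5 Proof of proposition 5

We have $Q^{-1}(P)^2\sim2\ell$ by (7), and $\log n_*\sim(d/s)\log\ell$. By (2), as $P\to0$ and $n\to\infty$,

$$v_n=(1+o(1))\,(n_*/n)^{s/d}\log n_* .\tag{17}$$

(a) Put $\varrho=(\gamma_1(1+\eta))^{-s/d}<1$. For $P_f\ge P$, the parameter $v$ of Proposition 3 is at most $v_M$. By (17), $v_M\le(\varrho+o(1))\log n_*$. Since $N\ge(1-\gamma_1)n_*$, we get $e^v/N\to0$ uniformly, and Proposition 3 applies.

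(b) The risk $\mathcal R_n(P)$ is nonincreasing in $n$, so we may take $n=\lfloor(1-\eta)n_*\rfloor$. Choose $\eta'>0$ such that $(1-\eta')(1-\eta)^{-s/d}>1$. By (17), $\Psi((1-\eta')v_n)/n\to\infty$. Proposition 4 then bounds $\mathcal R_n(P)$ away from zero.

A uniformly consistent method, projected onto $[P,2P]$, would remain uniformly consistent and would have relative error at most $1$. Its maximal risk would then tend to zero, a contradiction.

(c) For $n\ge\ell^{d/s}$, both $v_n$ and $v_M$ are of order $\ell n^{-s/d}\le1$. On bounded intervals $\Psi(v)\asymp v^2$. The claim follows from Propositions 3(a) and 4.

The last assertion holds because the domains used in section 7.4 are convex when $(s,L)=(2,1/2)$. ∎

### 7.6 Proof of proposition 6

Let the failure domain be $\{y:\langle y,u\rangle>\beta\}$, with $|u|=1$ and $\beta\ge2$. Then $P_f\le e^{-\beta^2/2}/\beta$, and $\beta^2\sim2\ell$ as $P_f\to0$.

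On the cap $\angle(a,u)\le1/\beta$, we have $r(a)^2\le\beta^2+2$. By (7), on this cap,

$$\xi(a)\ge c\,\beta^{p-2}e^{-\beta^2/2}\ge c\,\beta^dP_f .$$

The cap has measure of order $\beta^{-d}$, so $\int\xi^2\ge c'\beta^dP_f^2$.

The means $P_i$ of $\xi$ over the quadrants satisfy $2^{-p}\sum_iP_i=P_f$, and hence $2^{-p}\sum_iP_i^2\le2^pP_f^2$. Therefore

$$\sigma_{opt1}^2\ge2^{-2p}\sum_i\sigma_i^2=2^{-p}\Big(\int\xi^2-2^{-p}\sum_iP_i^2\Big)\ge2^{-p}(c'\beta^d-2^p)P_f^2 ,$$

which gives the result for large $\beta$. ∎
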